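# Which Multi-Sided Markets Can Be Cleared by One Ascending Price per Category?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-sided market, each deal combines agents of several categories according to a recipe. Gonen and Segal-Halevi (2020) gave an ascending auction for a single recipe that is obviously truthful, strongly budget balanced and asymptotically optimal. They asked what can be done with several recipes, and with transaction costs.

We determine exactly when such an auction exists with one price per category. We allow any finite set of recipes, each with a public transaction cost, and assume that values lie on a known bounded grid. The only obstacle is a configuration of equilibria that we call a *deadlock*.

Without a deadlock, there is such an auction attaining a $1-O(1/k)$ fraction of the optimal gain-from-trade whenever every optimal trade takes at least $k$ agents from each category that it uses. With a deadlock, and a sufficiently fine and wide grid, every ascending auction with one price per category loses a constant fraction in the worst case, for every $k$. So does every obviously truthful mechanism that randomizes only in a final lottery. This impossibility assumes individual rationality and no transfers to or from non-traders, but allows subsidies.

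When each deal takes one agent from each side of the market, we show that there is no deadlock exactly when every set of recipes that can be the break-even set is series-parallel. There is no deadlock under any costs exactly when a certain pattern of three recipes is absent.

## 1 Introduction

A market maker would like to be truthful, to avoid a deficit, and to carry out every profitable deal among agents who participate voluntarily. Myerson and Satterthwaite (1983) showed that these goals conflict. McAfee (1992) showed that the conflict fades in large two-sided markets: giving up one of the $k$ optimal deals is enough. Segal-Halevi, Hassidim and Aumann (2016) obtained the same guarantee with *strong budget balance* (SBB), so that the market maker keeps none of the gain.

Many deals need more than a buyer and a seller. Gonen and Segal-Halevi (2020) described a deal by a *recipe*, which lists how many agents of each category it needs. For a single recipe they gave an SBB auction that keeps one ascending price per category. It needs no prior, it is obviously truthful in the sense of Li (2017), and its gain-from-trade (GFT) approaches the optimum as the market grows. They left two directions open: several recipes, and transaction costs. Gilor, Gonen and Segal-Halevi (2023) extended the auction to recipes with a forest structure.

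The difficulty in going further is that an ascending price cannot be taken back. The auctioneer must always find a category whose price is certainly too low, although she does not know the values of the remaining agents. Our goal is to identify the markets in which she can.

### 1.1 Our Contribution

We consider any finite set of recipes, each with a public cost. Values lie on a known bounded grid. A *deadlock* is a finite set of two or more equilibria such that, in every category, the members with the lowest price are exactly the members with the highest quantity. Its existence depends only on the recipes and their costs.

**A dichotomy.** Without a deadlock, there is an obviously truthful, individually rational, SBB ascending auction with one price per category and GFT ratio $1-C/k$ (Theorem 1). Here $k$ is the least positive number of agents that a category supplies to an optimal trade, and $C$ depends only on the recipes.

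With a deadlock, and a sufficiently fine and wide grid, the worst-case ratio stays bounded away from 1 (Theorem 2). This holds for all ascending auctions with one price per category, even randomized ones. It also holds for all obviously truthful mechanisms that randomize only in a final lottery. It assumes individual rationality and zero transfers for non-traders, but no budget balance.

**A structural characterization.** Suppose that categories are grouped into sides, such as buyers, sellers and carriers, and each deal takes one agent from each side. Then there is no deadlock if and only if every *tight set* of recipes is series-parallel (Theorem 3). There is no deadlock under any costs if and only if no three recipes form a *bridge* (Theorem 4). Recipe forests are a special case.

**The smallest obstacles.** There is no deadlock when the market has at most three categories, or when each recipe involves at most two, whatever the multiplicities and costs (Theorem 5). Both bounds are tight.

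### 1.2 Paper layout

Section 2 gives the definitions. Section 3 presents the auction and Section 4 the impossibility. Sections 5 and 6 identify markets without deadlocks. Section 7 discusses earlier work, and Section 8 lists open questions.

## 2 Preliminaries

### 2.1 Agents, categories and recipes

There is a set $G$ of $n$ categories and a set $N=\bigsqcup_{g\in G}N_g$ of agents. A *recipe* is a nonzero vector $r\in\mathbb Z_{\ge0}^G$. A deal of recipe $r$ needs $r_g$ agents of each category $g$ and incurs a public cost $c_r\ge0$. A *market* $(R,c)$ is a finite nonempty set of recipes with their costs. Let $\mu$ be the largest number of agents in a recipe.

Agent $i$ has a private value $v_i$, of either sign, for taking part in a deal. Utilities are quasi-linear. Values are multiples of a money unit $\tau>0$ and satisfy $|v_i|\le V$, where $\tau$ and $V$ are public. A negative price means that the agent is paid.

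### 2.2 Trades and gains

A *trade* is a collection of deals with disjoint sets of agents. Its GFT is the sum of the traders' values minus the costs of the deals. The largest GFT is denoted $OPT$.

A value profile is *$k$-thick* if, in every optimal trade, each category supplies either no agents or at least $k$ agents.

### 2.3 Auctions

Throughout, mechanisms are *individually rational* (IR): a truthful trader never pays more than her value. They are also *direct-trade*: non-traders neither pay nor receive money. A mechanism is SBB if the payments in every deal add up to its cost.

A *uniform ascending auction* keeps one nondecreasing price per category. It learns about an agent only by asking whether her value exceeds the current price of her category. An agent who says no exits, and traders pay the final price of their category. Such an auction may randomize at any time.

A general mechanism is a finite game tree with a truthful strategy for each value. It has *deterministic questions* if it uses chance only after the last move by an agent. It is *obviously truthful* if, wherever a deviation first departs from the truthful strategy, the worst outcome of truthful play is at least as good as the best outcome of the deviation (Li 2017). Worst and best range over the moves of the other agents and of chance.

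### 2.4 Equilibria and deadlocks

A price vector $p\in\mathbb R^G$ is *admissible* if $r\cdot p\le c_r$ for all $r\in R$. Recipe $r$ is *tight* at $p$ if $r\cdot p=c_r$. An *equilibrium* is a pair $(q,p)$ such that $p$ is admissible and
$$q=\sum_r x_r\,r,\qquad x\ge0,\qquad x_r>0\text{ only if } r \text{ is tight at } p.$$
The numbers $x_r$ may be fractional. The set $E$ of equilibria does not depend on the agents. It is a finite union of polyhedra, so it is closed.

**Definition.** A *deadlock* is a finite set $S=\{(q^j,p^j)\}_j$ of at least two equilibria such that
$$\operatorname*{arg\,min}_j\,p^j_g=\operatorname*{arg\,max}_j\,q^j_g\qquad\text{for every }g\in G.$$

We write $\underline p_g=\min_jp^j_g$ and $\bar q_g=\max_jq^j_g$. Member $j$ *freezes* $g$ if it attains these two extremes. Otherwise it has both $p^j_g>\underline p_g$ and $q^j_g<\bar q_g$. A category is *moving* if some member does not freeze it. Every deadlock has a moving category.

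**Example 1.** The categories are small buyers, large buyers, carriers and sellers. The recipes are $(1,0,1,1)$ and $(0,1,1,2)$, and costs are zero. The following equilibria form a deadlock.

| $j$ | $x^j$ | $q^j$ | $p^j$ |
|---|---|---|---|
| 1 | $(7,0)$ | $(\mathbf 7,0,7,7)$ | $(\mathbf 7,12,-2,-5)$ |
| 2 | $(0,6)$ | $(0,\mathbf 6,6,12)$ | $(8,\mathbf{11},-5,-3)$ |
| 3 | $(6,3)$ | $(6,3,\mathbf 9,12)$ | $(11,16,\mathbf{-6},-5)$ |
| 4 | $(3,5)$ | $(3,5,8,\mathbf{13})$ | $(11,17,-5,\mathbf{-6})$ |

Suppose that the prices are $(7,11,-6,-6)$ and that $(7,6,9,13)$ agents remain. Both recipes run a deficit, so some price must rise. Yet for each category there is a possible equilibrium in which its price is already right and all its remaining agents should trade.

The next two lemmas hold for all real costs, including negative ones.

**Lemma 1.** (a) Any two equilibria $(q,p)$ and $(q',p')$ satisfy $q\cdot(p-p')\ge0$, and hence $(q-q')\cdot(p-p')\ge0$.

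(b) In a deadlock, no two members together freeze all categories. In particular, a deadlock has at least three members.

*Proof.* (a) We have $q\cdot p=\sum_rx_rc_r\ge q\cdot p'$. Adding the symmetric inequality gives the second claim.

(b) Suppose that two distinct members together freeze all categories. In each category they either agree, or one has a strictly higher quantity and a strictly lower price. So $(q-q')\cdot(p-p')<0$, contradicting (a). ∎

**Lemma 2.** For each $g$, let $f_g:\mathbb R\to\mathbb R$ be a continuous, strictly decreasing bijection, and put $f(q)=(f_g(q_g))_{g\in G}$. There is exactly one $q$ with $(q,f(q))\in E$.

*Proof.* Maximize $\sum_g\int_0^{q_g}f_g-c\cdot x$ over $x\ge0$, where $q=\sum_rx_rr$. The objective tends to $-\infty$ as $\|x\|\to\infty$, so a maximum exists. Its first-order conditions say that $(q,f(q))\in E$. Two different solutions would contradict Lemma 1(a). ∎

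By Lemma 1(b), keeping one freezing member per category turns any deadlock into a deadlock with at most $n$ members. Once we fix the tight recipes and the frozen categories of each member, the remaining conditions are linear. So the existence of a deadlock can be tested by finitely many linear programs.

## 3 Markets Without a Deadlock

In this section $(R,c)$ has no deadlock. We rescale money so that $\tau=1$, and take $V$ to be a positive integer. Put $B=\mu V$.

Our running example uses a recipe set posed by Gonen and Segal-Halevi (2020). The categories are sellers, buyers and combiners, the recipes are $(1,1,0)$ and $(2,0,1)$, and costs are zero. It has no deadlock, by Theorem 5 below. We take $V=20$ and the following values.

- Sellers: $-1,-2,-3,-4,-5,-6,-9$.
- Buyers: $12,10,9,4$.
- Combiners: $20,17,8$.

### 3.1 The ascending auction

The *staircase* of category $g$ is the set of quantity-price pairs
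$$\Gamma_g=\bigl\{(a,t)\in\mathbb R^2:\ \#\{i\in N_g:v_i>t\}\le a\le\#\{i\in N_g:v_i\ge t\}\bigr\}.$$
It is a path of unit lattice segments, each of which lowers $a$ or raises $t$. The auction uncovers it one segment at a time. We say that $(a',t')$ is *ahead of* $(a,t)$ if $a'\le a$ and $t'\ge t$.

To break ties we tilt the staircases by the linear map
$$\sigma(a,t)=(a-\varepsilon t,\ t-\varepsilon a),\qquad 0<\varepsilon<1.$$
This map is invertible and has the following property.

> (∗) If one point is ahead of a different point, then its image has a strictly lower quantity and a strictly higher price.

We view a pair $(q,p)$ as a tuple of points $(q_g,p_g)$, and apply $\sigma$ to each category separately.

A *box* is a product $\prod_gI_g$ of unit lattice segments inside $[0,|N|]\times[-B-1,B+1]$. There are finitely many boxes, they are compact, and $E$ is closed. So we can fix $\varepsilon$, using public data only, such that
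$$\text{every box whose image under }\sigma\text{ meets }E\text{ also meets }E\text{ itself.}\tag{1}$$

For each category the auction stores a position $s_g=(a_g,t_g)$ on $\Gamma_g$, where $a_g$ is the number of active agents. It also stores the *last segment* $I_g$ of $\Gamma_g$, which ends at $s_g$. The current price of $g$ is the price at the start of $I_g$.

**Step 1: Initialization.** All agents are active. Let $s_g=(|N_g|,-B)$, and let $I_g$ be the segment from $(|N_g|,-B-1)$ to $s_g$.

**Step 2: Find a category that can advance.** A *candidate* is a tuple $y=(y_g)_{g\in G}$ such that $\sigma(y)\in E$ and each $y_g$ lies on $I_g$ or ahead of $s_g$. Category $g$ is *protected* if some candidate has $y_g\in I_g$.

If all categories are protected, go to Step 4. Otherwise, let $g$ be the first unprotected category. This test takes a number of linear programs that depends only on $R$.

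In the running example $B=60$, and for small $\varepsilon$ the buyers are initially unprotected. Indeed, if buyers trade at a price near $-60$, then the sellers' price is near $60$. Admissibility then requires a combiner price of at most about $-120$, which is below the current one.

**Step 3: Advance.** Set the price of $g$ to $t_g$. Ask its active agents, in a fixed order, whether their value exceeds $t_g$, until one says no.

- If one says no, she exits and $a_g$ decreases by 1.
- If none does, $t_g$ increases by 1.

Let $I_g$ be the segment just traversed, and return to Step 2. An agent may only give answers that are consistent with some possible value and with her earlier answers.

**Step 4: Set the final prices.** Choose an equilibrium $(q,p)$ in the box $\prod_gI_g$, and raise the prices to $p$. Write $q=\sum_rx_rr$ using at most $n$ tight recipes, which is possible by Carathéodory's theorem.

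In the running example, the only equilibrium on the staircases is $q=(6,3,1.5)$, $p=(-8.5,8.5,17)$, with $x=(3,1.5)$. Six sellers, three buyers and one combiner remain active.

**Step 5: Trade.** For each $r$ with $x_r>0$, carry out $\lceil x_r\rceil-1$ deals of recipe $r$. Let $b_g$ be the number of agents of category $g$ that these deals need. Choose them uniformly at random among the active agents of $g$, and charge each of them $p_g$.

In the running example, two buyers pay $8.5$ each, one combiner pays $17$, and four sellers receive $8.5$ each.

### 3.2 Proof of correctness

**Lemma 3.** The auction reaches Step 4, and at that time the box $\prod_gI_g$ contains an equilibrium.

*Proof.* By (∗), each $\sigma(\Gamma_g)$ is the graph of a continuous, strictly decreasing bijection from quantities to prices. Lemma 2 gives a tuple $z\in\prod_g\Gamma_g$ with $\sigma(z)=(\hat q,\hat p)\in E$.

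We first show that each $z_g=(a,t)$ has $-B\le t\le V$. If $t>V$, then $a=0$ and $\hat q_g=-\varepsilon t<0$, which is impossible. It follows that $\hat p_h\le V$ for every $h$. If $t<0$, then $\hat q_g>0$, so $g$ belongs to a tight recipe $r$. Hence
$$r_g\hat p_g=c_r-\sum_{h\ne g}r_h\hat p_h\ge-B,$$
and so $t\ge\hat p_g\ge-B$.

Thus $z$ is a candidate after Step 1. Suppose that $z$ is a candidate and $g$ is unprotected. Then $z_g$ lies on $\Gamma_g$ strictly beyond $s_g$, so after Step 3 it lies on the new last segment or ahead of its end. Hence $z$ remains a candidate throughout. Moreover, $g$ advances only while $s_g$ is strictly before $z_g$. So the auction reaches Step 4, with $t_g\le V+1$ for all $g$.

At Step 4, choose for each $g$ a candidate $y^g$ with $y^g_g\in I_g$. Fix a category $h$. At least one of the points $y^g_h$, for $g\in G$, lies on $I_h$. Take the earliest such point on $I_h$. All the points $y^g_h$ are ahead of it. By (∗), the equilibria $\sigma(y^g)$ with the lowest price in $h$ are exactly those with the highest quantity in $h$.

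This holds for every $h$, and there is no deadlock. So all the $y^g$ equal a single tuple $y$. Then $y\in\prod_gI_g$ and $\sigma(y)\in E$, and (1) completes the proof. ∎

To analyze the GFT we use a fractional relaxation. For an integer $a$, let $U_g(a)$ be the sum of the $a$ highest values in $N_g$. Interpolate linearly to get a concave function on $[0,|N_g|]$. The relaxation maximizes
$$F(x,q)=\sum_gU_g(q_g)-c\cdot x\quad\text{subject to}\quad q=\sum_rx_rr,\quad x\ge0,\quad q_g\le|N_g|.$$
Its best integer points describe the optimal trades. The next lemma is a standard proximity fact (Hochbaum and Shanthikumar 1990), which we prove for completeness.

**Lemma 4.** There is a constant $\Delta$, depending only on $R$, such that every optimum of the relaxation is within $\ell_\infty$-distance $\Delta$ of a best integer point.

*Proof.* Intersect the subspace $\{(x,q):q=\sum_rx_rr\}$ with each closed orthant. For each resulting cone, fix finitely many integer generators. Let $\Delta$ bound the sum of their $\ell_\infty$-norms in every cone.

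Let $u$ be a fractional optimum and $u^*$ a best integer point. Write $u^*-u=\sum_i\lambda_iw_i$ with $\lambda_i\ge0$, using the generators of one cone, and put $w=\sum_i\lfloor\lambda_i\rfloor w_i$.

In every coordinate, $u^*-w$ and $u+w$ lie between $u$ and $u^*$, and their sum is $u+u^*$. So both are feasible, and since $F$ is separable and concave,
$$F(u^*-w)+F(u+w)\ge F(u^*)+F(u).$$
As $F(u+w)\le F(u)$, the point $u^*-w$ is a best integer point. It is within $\Delta$ of $u$. ∎

**Theorem 1.** Suppose that $(R,c)$ has no deadlock. For every $\tau$ and $V$, the auction of Section 3.1 is a uniform ascending auction with deterministic questions. It is SBB, IR and obviously truthful. On every $k$-thick profile its expected GFT is at least $(1-C/k)\,OPT$, where $C=n\mu+\Delta+1$ depends only on $R$.

*Proof.* **Material balance.** Since $(q_g,p_g)\in I_g$, we have $a_g\le q_g\le a_g+1$. If $q_g>0$ then $b_g<q_g$, and otherwise $b_g=0$. Also, rounding removes at most one deal from each of at most $n$ recipes. Therefore
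$$a_g-n\mu\le b_g\le a_g.\tag{2}$$

**Strong budget balance.** Only tight recipes are used.

**Individual rationality.** Every active agent of $g$ has value at least $t_g$, and $p_g\le t_g$.

**Obvious truthfulness.** Prices never decrease. Consider an agent who is asked at price $t$. If $v_i>t$, truthful play guarantees a utility of at least 0, while exiting gives 0. If $v_i\le t$, exiting gives 0, while staying gives at most 0.

**Gain-from-trade.** Let $W_g=\sum_{i\in N_g}\max(v_i-p_g,0)$. Active agents have values at least $p_g$, and those who exited have values at most $p_g$. By SBB, the expected GFT is
$$\sum_{g:\,a_g>0}\frac{b_g}{a_g}\,W_g .$$
Since $p$ is admissible, every feasible point $(x',q')$ of the relaxation satisfies
$$F(x',q')\le\sum_g\bigl(U_g(q'_g)-p_gq'_g\bigr)\le\sum_{g:\,q'_g>0}W_g.\tag{3}$$
The point $(x,q)$ of Step 4 attains $\sum_gW_g$, because it uses tight recipes and $(q_g,p_g)\in\Gamma_g$. So it is a fractional optimum.

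Let $(x',q')$ be the nearby optimal trade given by Lemma 4. The theorem is trivial for $k\le C$, so assume $k>C$. If $q'_g>0$, then $q'_g\ge k$, and so $a_g\ge k-\Delta-1$. By (2),
$$\frac{b_g}{a_g}\ge1-\frac{n\mu}{k-\Delta-1}\ge1-\frac Ck .$$
Together with (3), this proves the bound. ∎

## 4 Markets With a Deadlock

**Theorem 2.** Suppose that $(R,c)$ has a deadlock. There is a $\gamma>0$ such that, for all sufficiently small $\tau$, all sufficiently large $V$ and every integer $k\ge1$, there is a set of agents with the following property. Consider any IR direct-trade mechanism, budget balanced or not, that is

(a) a uniform ascending auction, possibly randomized, or

(b) obviously truthful with deterministic questions.

Then on some $k$-thick profile with $OPT>0$, its expected GFT is at most $(1-\gamma)\,OPT$.

*Proof.* Take a deadlock $S$ that is minimal under inclusion. Each member freezes some moving category, since otherwise it could be dropped (recall that $|S|\ge3$).

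We may assume that $q^j=\sum_rx^j_rr$ with integer $x^j$. Indeed, keep the prices fixed. The requirement that $q^j_g$ be largest exactly for the members that freeze $g$ is a homogeneous system of linear equations and strict inequalities in the variables $x^j_r\ge0$, for $r$ tight at $p^j$. Its coefficients are integers, so it has an integer solution.

**The profiles.** Let $5\eta$ be the least positive difference $p^j_g-\underline p_g$, and let $P=\max_{j,g}p^j_g$. For $\tau\le\eta$ and large $V$, choose grid values
$$\ell_g\in[\underline p_g+\eta,\ \underline p_g+2\eta],\qquad \ell'_g\in[\underline p_g+3\eta,\ \underline p_g+4\eta],\qquad H\in[P+\eta,\ P+2\eta].$$
Category $g$ has $k\bar q_g$ agents. If $g$ is not moving, they all have value $H$. If $g$ is moving, each has one of the values $\ell_g<\ell'_g<H$. We call the first two values *low*.

A profile *fits* $j$ if, in every category $g$ that $j$ does not freeze, exactly $kq^j_g$ agents have value $H$. In such a category $\bar q_g-q^j_g\ge1$. So any assignment of low values to at most $k$ agents of each moving category extends to a profile that fits $j$, whichever $j$ we choose.

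In a profile that fits $j$, call $v_i-p^j_g$ the *surplus* of agent $i\in N_g$. Every surplus has absolute value at least $\eta$, and exactly $kq^j_g$ agents of $g$ have a positive one. By admissibility, the GFT of any trade is at most the total surplus of its traders. Equality holds for the trade $kx^j$ that consists of all agents with positive surplus.

Hence the *loss* $OPT-\mathrm{GFT}$ is at least $\eta$ for each non-trader with positive surplus, plus $\eta$ for each trader with negative surplus. In particular, all optimal trades have quantities $kq^j$, so the profile is $k$-thick. Also $0<OPT\le\Lambda k$, where $\Lambda$ depends only on $S$.

We will use the following consequence.

> (∗∗) Suppose that $j$ freezes $g$ and $j'$ does not. Take a profile that fits $j$ and a profile that fits $j'$, and let $A\subseteq N_g$ be a set of $k$ agents who are low in both. If the expected number of traders from $A$ is the same in both, then the two expected losses add up to at least $\eta k$.

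Indeed, the agents of $A$ have positive surplus in the first profile and negative surplus in the second.

**Case (a).** In each moving category $g$, give value $\ell_g$ to a set $A_g$ of $k$ agents. For each $j$, extend this to a profile $v^j$ that fits $j$, using only $\ell'_g$ and $H$ for the other agents.

Fix all random choices of the auction. As long as the price of every moving category $g$ is at most $\ell_g$, the runs on the profiles $v^j$ are identical.

If one of these prices ever exceeds $\ell_g$, consider the first time this happens. By IR, no agent of that set $A_g$ trades in any of the runs. The loss is then at least $\eta k$ for a member that freezes $g$. If it never happens, all runs end in the same trade, and (∗∗) applies.

Either way, the losses add up to at least $\eta k$. Averaging over the random choices, some $v^j$ has expected loss at least $\eta k/|S|$.

**Case (b).** Consider a node where an agent moves, such that her three values $\ell<\ell'<H$ are all consistent with the history but do not all prescribe the same move. We claim that, under truthful play from this node on, either she never trades with value $\ell$, or she always trades with value $\ell'$.

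Suppose that she trades in some outcome with value $\ell$. By IR she pays at most $\ell$ there. There are two cases.

- If $\ell'$ and $\ell$ prescribe different moves, obvious truthfulness gives her a utility of at least $\ell'-\ell$ in every outcome with value $\ell'$.
- Otherwise, $H$ prescribes a different move from both. With value $H$ she always gets at least $H-\ell$, so she trades and pays at most $\ell$. Comparing $\ell'$ with $H$, she again always gets at least $\ell'-\ell$ with value $\ell'$.

Only traders can have positive utility, so the claim follows.

Now walk down the game tree. Initially, the values of all agents in moving categories are unfixed. An agent whose value is fixed moves according to it. If the three values of an unfixed agent prescribe the same move, follow that move. Otherwise, use the claim to fix her value at a low value that settles whether she trades.

Stop as soon as some moving category $g$ has a set $A$ of $k$ fixed agents. If the agents' last move comes first, choose any moving category $g$, and fix more of its agents at $\ell_g$ until it has such a set $A$.

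Every completion of the fixed values reaches the node where we stopped, and all completions give the same expected number of traders from $A$. By (∗∗), some completion that fits a member of $S$ has expected loss at least $\eta k/2$.

In both cases, $\gamma=\eta/(\Lambda|S|)$ suffices. ∎

## 5 One Agent Per Side

A market is *$m$-sided* if $G$ is partitioned into $m$ sides and every recipe takes exactly one agent from each side. A side may contain many categories, for example sellers in different locations. We identify a recipe with its set of categories, and write $\mathbf 1_U$ for the indicator vector of $U\subseteq G$.

### 5.1 Given transaction costs

A nonempty set $T\subseteq R$ is a *tight set* if it is exactly the set of tight recipes at some admissible price vector.

Fix a nonempty set $T$ of recipes, and consider only the categories that it uses. A *block* is a maximal set of categories that belong to exactly the same recipes of $T$. A block has at most one category on each side. Every vector $\sum_{r\in T}\lambda_rr$ is constant on each block, and its coordinates add up to $\sum_r\lambda_r$ on every side.

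Two distinct blocks $U,U'$ are *parallel* if they occupy the same sides and $\mathbf 1_U-\mathbf 1_{U'}\in\operatorname{span}T$. To *merge* them, we identify their two categories on each of these sides. This gives an $m$-sided recipe set with fewer categories. We denote by $\varphi$ the linear map that adds the identified coordinates, so the new set is $\varphi(T)$.

The set $T$ is *series-parallel* if some sequence of merges reduces it to a single recipe. To explain the name, picture a recipe as a path. Undoing a merge replaces a stretch of the path by two parallel stretches.

**Lemma 5.** Let $T$ be series-parallel and let $y\in\operatorname{span}T$. Suppose that $w$ satisfies $r\cdot w=-1$ for all $r\in T$, and $\operatorname{sign}w_g=-\operatorname{sign}y_g$ for all used categories $g$. Then $y_g>0$ for all used $g$.

*Proof.* We use induction on the number of merges. For a single recipe, $y$ is constant and some $w_g$ is negative, so $y>0$.

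Otherwise, let $U,U'$ be the first blocks to be merged, and write $\mathbf 1_U-\mathbf 1_{U'}=\sum_r\lambda_rr$. Summing over a side gives $\sum_r\lambda_r=0$, so $w\cdot\mathbf 1_U=w\cdot\mathbf 1_{U'}$. Since $y$ is constant on each block, the sign condition shows that $y$ has the same sign on $U$ and on $U'$.

Let $\tilde w$ copy $w$ from $U$ on the merged categories, and agree with $w$ elsewhere. Then $\varphi(y)$ and $\tilde w$ satisfy the hypotheses for $\varphi(T)$. By induction $\varphi(y)>0$, and hence $y>0$. ∎

**Theorem 3.** An $m$-sided market $(R,c)$ has no deadlock if and only if all its tight sets are series-parallel.

*Proof.* **Sufficiency.** Suppose that all tight sets are series-parallel and that $S$ is a deadlock. We give every deal a subsidy $\theta$ and follow each member of $S$ as $\theta$ grows. The costs $c_r-\theta$ have the same tight sets as $c$, because the subsidy can be absorbed in the prices of one side.

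For each member $j$ and category $g$, define a decreasing function $f^j_g$ as follows. For $a\ge\bar q_g$, put $f^j_g(a)=\underline p_g+\bar q_g-a$. If $j$ freezes $g$, use this formula for all $a$. Otherwise, for $a\le\bar q_g$, use the line through $(\bar q_g,\underline p_g)$ and $(q^j_g,p^j_g)$.

Let $z^j(\theta)$ be the quantity vector that Lemma 2 gives for $f^j$ and the costs $c_r-\theta$. Then $z^j(0)=q^j$.

The graph of $z^j$ is a finite union of closed convex polyhedra. There is one for each choice of a linear piece of every $f^j_g$ and of a set of recipes that must be tight and must generate $z^j$. Hence $z^j$ is continuous and piecewise affine, with finitely many pieces.

Subdivide so that, inside each piece, the set $T$ of tight recipes is constant and $f^j(z^j(\theta))$ is affine. Categories not used by $T$ have quantity zero. If $T$ is nonempty, the derivatives of $z^j(\theta)$ and $f^j(z^j(\theta))$ satisfy the hypotheses of Lemma 5. Therefore:
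$$\text{once }z^j_g(\theta)\text{ is positive, it increases strictly and without bound.}\tag{4}$$

On nonnegative vectors, $f^j(z)$ differs from $\underline p+\bar q-z$ by a bounded amount. So for any two members $j$ and $l$, Lemma 1(a) gives
$$\|z^j(\theta)-z^l(\theta)\|_2^2\le\kappa\,\|z^j(\theta)-z^l(\theta)\|_2,$$
with $\kappa$ independent of $\theta$. Thus all the paths stay within distance $\kappa$ of each other.

If $\bar q_g>0$, then (4) applies to a member that freezes $g$. Hence $z^j_g(\theta)\to\infty$ for every $j$. It follows that $z^j(\theta)\ge\bar q$ for all large $\theta$.

All the functions $f^j$ agree on vectors $z\ge\bar q$. So whenever one path satisfies $z^j(\theta)\ge\bar q$, uniqueness shows that all paths coincide at $\theta$. Let $\theta^*$ be the least $\theta\ge0$ at which $z^j(\theta)\ge\bar q$.

If $\theta^*=0$, then all the $q^j$ are equal and no category is moving, a contradiction. If $\theta^*>0$, then by continuity some $g$ with $\bar q_g>0$ has quantity exactly $\bar q_g$ at $\theta^*$. A member $j$ that freezes $g$ then has $z^j_g(0)=z^j_g(\theta^*)>0$, contradicting (4).

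**Necessity.** Let $T$ be the tight set at $p^\circ$, and suppose that it is not series-parallel. Put $L=\operatorname{span}T$.

A *linear deadlock* for $T$ is a finite family of pairs $(y^j,w^j)\in L\times L^\perp$, not all equal, with $\arg\max_jy^j_g=\arg\min_jw^j_g$ for every used $g$. We give unused categories zero entries. For small $\lambda>0$, the pairs
$$\Bigl(\sum_{r\in T}r+\lambda y^j,\ \ p^\circ+\lambda w^j\Bigr)$$
are then equilibria that form a deadlock. So it suffices to find a linear deadlock.

A linear deadlock lifts through a merge of $U$ and $U'$. Given a pair $(\tilde y,\tilde w)$ for $\varphi(T)$, choose $y\in L$ with $\varphi(y)=\tilde y$. Add a multiple of $\mathbf 1_U-\mathbf 1_{U'}$ so that each of the two blocks carries half of the merged entry. Let $w$ copy $\tilde w$ to both blocks, so that $r\cdot w=\varphi(r)\cdot\tilde w=0$ for all $r\in T$. This preserves the maximizers and the minimizers in every category.

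We may therefore assume that $T$ has at least two recipes and no parallel blocks.

A block that occupies all sides is a recipe disjoint from all the others. There is at most one such block, since two would be parallel. If there is one, discard it and give its categories zero entries. Now every block misses some side, and there are at least two blocks.

Use one coordinate per block, with unit vectors $e_U$. Let $\Pi$ and $\Pi'$ be the orthogonal projections on the span of the recipes and on its orthogonal complement.

The vectors $\Pi e_U$ are nonzero, and no two are positively proportional. This is because their inner products with the recipes form distinct nonzero 0/1 patterns.

The same holds for the vectors $\Pi'e_U$. Otherwise, $\mathbf 1_U-\lambda\mathbf 1_{U'}\in L$ for some $U\ne U'$ and $\lambda\ge0$. This vector has the same sum on all sides. The sum is at most 0 on a side missed by $U$, and at least 0 on a side missed by $U'$, so it is 0 on every side. Hence $\lambda=1$ and the two blocks occupy the same sides. They are parallel, a contradiction.

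Now take one pair for each block:
$$y^U=\frac{\Pi e_U}{\|\Pi e_U\|_2},\qquad w^U=-\frac{\Pi'e_U}{\|\Pi'e_U\|_2}.$$
By the Cauchy–Schwarz inequality, in coordinate $U$ the pair indexed by $U$ is the unique maximizer of $y$ and the unique minimizer of $w$. To return to categories, copy each entry of $y$ to all categories of its block, and divide each entry of $w$ equally among them. The result is a linear deadlock. ∎

### 5.2 Arbitrary transaction costs

Three recipes $a,b,d$ form a *bridge* if $b$ has

- a category that it shares with $a$ but not with $d$,
- a category that it shares with $d$ but not with $a$, and
- a category that it shares with neither.

This is the pattern of the three paths through a Wheatstone bridge.

**Theorem 4.** An $m$-sided recipe set $R$ has no deadlock for any cost vector $c\ge0$ if and only if it contains no bridge.

*Proof.* **Necessity.** Let $a,b,d$ form a bridge. Give them cost 0 and give all other recipes cost 1. Then $T=\{a,b,d\}$ is the tight set at $p=0$.

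There are five blocks that belong, respectively, to exactly the recipes $\{a\},\{b\},\{d\},\{a,b\},\{b,d\}$. On these blocks, a vector $\alpha a+\beta b+\delta d$ with $\alpha+\beta+\delta=0$ has entries $\alpha,\beta,\delta,-\delta,-\alpha$. If the vector is nonzero, at least three of these entries are nonzero. So no two blocks are parallel, and Theorem 3 gives a deadlock.

**Sufficiency.** By Theorem 3, it suffices to show that a bridge-free set $T$ with at least two recipes has a merge that keeps it bridge-free.

Let $D(a,b)$ be the set of sides on which $a$ and $b$ differ. Having no bridge means that, for every $b$, any two sets $D(b,\cdot)$ are nested or disjoint.

Choose distinct $x,y\in T$ for which $K=D(x,y)$ is smallest. Let $U$ and $U'$ be their categories on the sides in $K$. By minimality, each set $D(x,a)$ contains $K$ or is disjoint from it. So every recipe contains all of $U$ or none of it, and likewise for $U'$. The other categories of $x$ and $y$ belong to both. Hence $U$ and $U'$ are blocks. They are parallel, because $x-y=\mathbf 1_U-\mathbf 1_{U'}$.

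Merge them, and suppose that $D(b,a)$ and $D(b,d)$ become neither nested nor disjoint. Call a recipe *marked* if it contains $U$ or $U'$. The merge removes $K$ from the difference set of any two marked recipes, and changes nothing else. So, up to symmetry, $a\supseteq U$, $b\supseteq U'$ and $d$ is unmarked.

From now on, all difference sets refer to $T$ before the merge. The sets $D(b,a)$ and $D(b,d)$ both contain $K$, so they are nested. For the merge to create a bridge, we must have
$$K\subsetneq D(b,d)\subsetneq D(b,a).$$
Choose sides $i\in D(b,a)\setminus D(b,d)$ and $i'\in D(b,d)\setminus K$. We derive four facts.

1. *The recipes $a$ and $d$ differ on $i'$.* Both $D(d,a)$ and $D(d,b)$ contain $K$, and only the first contains $i$. So the first contains the second.

2. *The recipes $x,y,b,d$ agree on $i$.* Otherwise $i\in D(b,y)$. Then $D(b,x)=K\cup D(b,y)$ meets $D(b,d)$ and is not contained in it, so it contains it. Thus $D(b,y)$ contains $i$ and $i'$ and is disjoint from $K$. It is neither nested with $D(b,d)$ nor disjoint from it, a contradiction.

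3. *The recipes $x,y,a$ agree on $i'$.* The set $D(x,a)$ contains $i$ and is disjoint from $K$. The sets $D(x,b)$ and $D(x,d)$ contain $K$ but not $i$, so both are disjoint from $D(x,a)$. One of them contains $i'$, since $b$ and $d$ differ there.

4. *The recipes $y$ and $d$ agree on $i'$.* Both $D(y,a)$ and $D(y,d)$ contain $K$, and only the first contains $i$. So $D(y,d)\subseteq D(y,a)$, and fact 3 applies.

Facts 3 and 4 contradict fact 1. ∎

**Recipe forests.** Suppose that the recipes are the root-to-leaf paths of a forest of categories, where each category has a fixed multiplicity. Rescaling a category or duplicating it preserves any deadlock. So to rule out deadlocks, we may assume that all multiplicities are 1 and all paths have equal length. The levels are then sides, and each $D(a,b)$ is a final interval of levels. There is no bridge, so Theorem 1 applies to recipe forests with any costs.

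**Complete markets.** Suppose that every combination of one category per side is a recipe. With zero costs, each tight set is a product of subsets of the sides. Such a set is series-parallel, since any two of its categories on one side can be merged. So Theorem 1 applies. However, with three sides of two categories each, the recipes $110,000,011$ form a bridge. Transaction costs alone can therefore create a deadlock.

## 6 Few Categories

We return to arbitrary integer recipes.

**Theorem 5.** A market $(R,c)$ has no deadlock if (a) it has at most three categories, or (b) every recipe involves at most two categories.

Example 1 has four categories and three per recipe, so both bounds are tight.

*Proof.* Suppose that $S$ is a deadlock, and put $\delta^j=p^j-\underline p\ge0$.

**(a)** By Lemma 1(b), there are exactly three categories, and no member freezes two of them. Choose members $1,2,3$ such that member $j$ freezes only category $j$.

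Divide the quantities of each category $g$ by $\bar q_g>0$ and multiply its prices by $\bar q_g$. This preserves inner products. Now $q^j_j=1$ and $\delta^j_j=0$, while $0\le q^j_g<1$ and $\delta^j_g>0$ for $g\ne j$.

Number the categories so that, among these three members, member 3 has the least sum $\sum_g\delta^j_g$. Put $d=\delta^1_2-\delta^3_2$. Applying Lemma 1(a) to members 1 and 3, in both orders, gives
$$\delta^3_1\le d\,q^1_2+\delta^1_3q^1_3,\qquad\qquad \delta^1_3+d\,q^3_2\le\delta^3_1q^3_1 .$$
If $d\le0$, the second inequality gives $\delta^1_3+d<\delta^3_1$, contrary to the choice of member 3. So $d>0$, and the first inequality gives $\delta^3_1\le d+\delta^1_3$. Substituting in the second,
$$\delta^1_3+d\,q^3_2\le(d+\delta^1_3)\,q^3_1<d\,q^3_1+\delta^1_3 .$$
Hence $q^3_2<q^3_1$. Exchanging the roles of 1 and 2 gives $q^3_1<q^3_2$, a contradiction.

**(b)** Put $M_g=\max_j\delta^j_g$, which is positive exactly for moving categories. Put $s_r=c_r-r\cdot\underline p$. Then $r\cdot\delta^j\le s_r$, with equality when $r$ is tight at $p^j$. In particular, $r_gM_g\le s_r$ for all $r$ and $g$.

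Order the members of $S$. For a moving category $g$, let $\alpha(g)$ be the first member that freezes $g$, and let $\beta(g)$ be the first member with $\delta^j_g=M_g$.

Let $r$ be tight at $p^j$ and involve a moving category $g$ with $\alpha(g)=j$. Since $\delta^j_g=0$ and $s_r>0$, the recipe has a second category $h$, and $r_h\delta^j_h=s_r$. Hence $\delta^j_h=M_h>0$ and $r_gM_g\le r_hM_h$.

Any member $l$ with $\delta^l_h=M_h$ freezes $g$, because $r\cdot\delta^l\le s_r$. So $\beta(h)=j$. Also $\alpha(h)\ne j$. Therefore every recipe $r$ that is tight at $p^j$ satisfies
$$\sum_{g:\,\alpha(g)=j}r_gM_g\le\sum_{h:\,\beta(h)=j}r_hM_h .$$
Multiply by $x^j_r$, and sum over $r$ and $j$. This gives
$$\sum_{g\text{ moving}}\bar q_gM_g\le\sum_{h\text{ moving}}q_h^{\beta(h)}M_h .$$
But $q_h^{\beta(h)}<\bar q_h$ for every moving $h$, a contradiction. ∎

## 7 Related Work

The closest works are Gonen and Segal-Halevi (2020), for one recipe, and Gilor, Gonen and Segal-Halevi (2023), for recipe forests. We take the model from this line of work, along with the idea of stopping at balanced prices and rationing by lottery, which goes back to Segal-Halevi, Hassidim and Aumann (2016). On the markets that they cover, their auctions are simpler than ours and have small explicit constants. The single-recipe auction also needs no grid of values.

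Babaioff and Walsh (2005) and Gonen, Gonen and Pavlov (2007) extend trade reduction to supply chains and other domains. Chu and Shen (2006) treat two-sided markets with transaction costs. These are direct-revelation mechanisms that may leave a surplus with the auctioneer. Dütting, Roughgarden and Talgam-Cohen (2017) and Loertscher and Marx (2020) study deferred-acceptance and clock auctions in two-sided markets.

Milgrom and Segal (2020) relate exact optimization by clock auctions to a substitutes condition. Our condition concerns asymptotic optimality, and it allows the complementarities that are present in every deal. Afshinmehr et al. (2026) and Zhang (2026) find tight worst-case ratios for clock auctions and for obviously truthful mechanisms over all downward-closed constraints. We instead fix the market and ask whether the ratio tends to 1. The three-value claim in Section 4 is a variant of Li's (2017) characterization of obviously truthful binary allocation, and both of these papers use related steps.

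Series-parallel networks and the Wheatstone bridge are classical in electrical networks (Duffin 1965), greedy flow algorithms (Bein, Brucker and Tamir 1985) and the comparative statics of flows (Granot and Veinott 1985). Lemma 5 is a version of Duffin's observation that, in a series-parallel network, the directions of the currents do not depend on the resistances. The tilt in Section 3 is in the spirit of Minty's (1962) change of coordinates for monotone relations.

## 8 Future Work

### 8.1 The cost of a deadlock

Theorem 2 gives a constant loss, but does not determine the best ratio for a given market. It also makes no claim about mechanisms that both randomize their questions and quote different prices within a category.

### 8.2 Computation

Bridges can be detected in polynomial time. Our general test for deadlocks, and Step 2 of the auction, may need exponentially many linear programs in the size of $R$. We have not determined the complexity of either problem, nor the best constant $C$ in Theorem 1.

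### 8.3 Costs that depend on the agents

Our costs depend on the recipe. Finitely many locations can be represented by splitting categories, but thickness is then required of the smaller categories. Costs that vary from one agent to the next call for another notion of a large market.

## References

- Afshinmehr, M.; Ascher, J.; Ashuri, A.; Gkatzelis, V.; Mahmoudkhan, P.; Rubinstein, A.; and Schoepflin, D. 2026. Tight approximation bounds for clock auctions. arXiv:2612.15114.
- Babaioff, M., and Walsh, W. E. 2005. Incentive-compatible, budget-balanced, yet highly efficient auctions for supply chain formation. *Decision Support Systems* 39.
- Bein, W. W.; Brucker, P.; and Tamir, A. 1985. Minimum cost flow algorithms for series-parallel networks. *Discrete Applied Mathematics* 10.
- Chu, L. Y., and Shen, Z.-J. M. 2006. Agent competition double-auction mechanism. *Management Science* 52.
- Duffin, R. J. 1965. Topology of series-parallel networks. *Journal of Mathematical Analysis and Applications* 10.
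- Dütting, P.; Roughgarden, T.; and Talgam-Cohen, I. 2017. Modularity and greed in double auctions. *Games and Economic Behavior* 105.
- Gilor, D.; Gonen, R.; and Segal-Halevi, E. 2023. Ascending-price mechanism for general multi-sided markets. *Artificial Intelligence* 325:104022.
- Gonen, M.; Gonen, R.; and Pavlov, E. 2007. Generalized trade reduction mechanisms. In *EC*.
- Gonen, R., and Segal-Halevi, E. 2020. Strongly budget balanced auctions for multi-sided markets. In *AAAI*. arXiv:1911.08094.
- Granot, F., and Veinott, A. F. 1985. Substitutes, complements and ripples in network flows. *Mathematics of Operations Research* 10.
- Hochbaum, D. S., and Shanthikumar, J. G. 1990. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM* 37.
- Li, S. 2017. Obviously strategy-proof mechanisms. *American Economic Review* 107.
- Loertscher, S., and Marx, L. M. 2020. Asymptotically optimal prior-free clock auctions. *Journal of Economic Theory* 187.
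- McAfee, R. P. 1992. A dominant strategy double auction. *Journal of Economic Theory* 56.
- Milgrom, P., and Segal, I. 2020. Clock auctions and radio spectrum reallocation. *Journal of Political Economy* 128.
- Minty, G. J. 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29.
- Myerson, R. B., and Satterthwaite, M. A. 1983. Efficient mechanisms for bilateral trading. *Journal of Economic Theory* 29.
- Segal-Halevi, E.; Hassidim, A.; and Aumann, Y. 2016. SBBA: a strongly-budget-balanced double-auction mechanism. In *SAGT*. arXiv:1607.05139.
- Zhang, H. 2026. Obviously strategyproof binary allocation: the power of two directions. arXiv:2612.30975.
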